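# LOGARITHMIC INVESTMENT AGAINST HINDSIGHT: A CHI-SQUARE TAIL BOUND FOR EVERY HORIZON

Claude

*Autonomous unpublished manuscript*

Suppose that $m$ stocks have nonnegative returns in $n$ independent periods, and that one portfolio $b^*$ is log optimal in every period. An investor using $b^*$ earns $S^*$. His opponent sees all the returns first, chooses the best constant rebalanced portfolio, and earns $S^\circ$. For $m\ge4$ it is shown that
$$P\{2\ln(S^\circ/S^*)\ge y\}\le C_m\,P\{\chi^2_{m-1}\ge y\}\qquad\text{for all }y,$$
where $C_m$ depends on neither the horizon nor the distribution of the returns. Hindsight therefore wins by a large factor $c$ with probability at most of order $(\ln c)^{(m-3)/2}/c$, and this order is attained.

In statistical terms, Wilks's chi-square tail bounds the likelihood ratio statistic for the weights of any mixture of $m\ge4$ known densities, at every sample size, up to a factor depending only on $m$. The restriction on $m$ is necessary: no such factor exists for $m=2$ or $m=3$.

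**1. Introduction.** Let $X_1,\dots,X_n$ be independent nonnegative random vectors in $\mathbb R^m$, where $X_{ti}$ is the return on stock $i$ in period $t$. Let $\Delta=\{b\ge0:\sum b_i=1\}$ be the set of portfolios. Rebalancing to $b$ in each period turns one unit of capital into
$$S(b)=\prod_{t=1}^n b'X_t. \tag{1}$$
We assume throughout that some $b^*\in\Delta$ is log optimal in every period, in the sense of the Kuhn–Tucker conditions
$$b^{*\prime}X_t>0\ \text{ a.s.},\qquad E\frac{X_{ti}}{b^{*\prime}X_t}\le1\quad\text{for all }t,i. \tag{2}$$
If the periods are identically distributed and $\sup_bE\ln b'X_1$ is finite, then the portfolio of Kelly (1956) and Breiman (1961) satisfies (2). Nothing else is assumed. Returns may vanish, may lie on a lattice, and may have infinite means.

Write $S^*=S(b^*)$. Bell and Cover (1980, 1988) deduced from (2) that the capital $S$ of any opponent who cannot see the future satisfies
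$$P\{S\ge cS^*\}\le1/c. \tag{3}$$
Their 1980 paper also mentions, in passing, the wish to do well in comparison with what one might have done instead. That comparison is usually made after the fact, and its natural benchmark is
$$S^\circ=\max_{b\in\Delta}S(b).$$
Inequality (3) does not apply to $S^\circ$. How often can $L=\ln(S^\circ/S^*)$ be large?

This is also a classical question of statistics. Let the data be drawn from a mixture $\sum b_i^*p_i$ of known densities, and let $X_{ti}$ be the value of $p_i$ at the $t$th observation. Then $2L$ is the likelihood ratio statistic. The multinomial model is the *horse race*, in which exactly one stock pays in each period. Four kinds of answer are known.

K1. The universal portfolios of Cover (1991) and Cover and Ordentlich (1996), combined with (3), give $P\{S^\circ\ge cS^*\}\le2(n+1)^{(m-1)/2}/c$. This bound deteriorates with the horizon.

K2. In a fixed regular model, $2L$ tends in law to $\chi^2_{m-1}$ (Wilks (1938); see Owen (1990) for a nonparametric version). The convergence is not uniform in the distribution and does not control the far tail. Kallenberg (1985) studies moderate and large deviations for the multinomial.

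K3. For horse races, Agrawal (2020) proved $P\{L\ge x\}\le(ex/(m-1))^{m-1}e^{-x}$ for all $n$ and all $x>m-1$. (See also Mardia et al. (2020) and Guo and Richardson (2021).) The power of $x$ is $m-1$, whereas K2 suggests $(m-3)/2$.

K4. Ming et al. (2026), settling a conjecture of Wang and Zhao (2003), proved that independent $W_t\ge0$ with $EW_t\le1$ satisfy
$$P\Big\{\max_{0\le\lambda\le1}\prod_t(1-\lambda+\lambda W_t)\ge c\Big\}\le1/c. \tag{4}$$
This answers the question for two stocks.

We shall prove that, for $m\ge4$, every market satisfying (2) obeys
$$P\{2L\ge y\}\le C_m\,P\{\chi^2_{m-1}\ge y\}\qquad\text{for all }n\text{ and }y. \tag{5}$$
By K2, only the constant can be improved, and we do not compute it. We shall also prove that (5) is false for two or three stocks.

The difficulty can be described as follows. Put $d=m-1$. At most about $x^{d/2}$ distinguishable portfolios have an appreciable chance of beating $b^*$ by the factor $e^x$, and each does so with probability at most $e^{-x}$. Counting them gives $x^{d/2}e^{-x}$, which is too large by a factor of $x$. Such a factor is ordinarily recovered from a local limit theorem, but none holds uniformly over markets. We recover it from the curvature of $\ln S(b)$, by averaging a characteristic function over $b$. Roughly, the average decays like $(1+\tau x)^{-d/2}$ at frequency $\tau$, and this is integrable on the half-line exactly when $d\ge3$.

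The averaging argument occupies §2. Theorem 1, which contains (5), is proved in §3, and the lower bounds are given in §4. The letter $C$ denotes positive finite constants that depend only on $m$ and may change from line to line.

**2. A Fourier-analytic digression.** Let $(Z_t,\xi_t)$, $t=1,\dots,n$, be independent pairs, with $Z_t\in\mathbb R^d$, $|Z_t|\le1/4$ and $EZ_t=0$. The real variable $\xi_t$ is arbitrary and may depend on $Z_t$. For $\theta$ in the closed unit ball $\mathbb B$ of $\mathbb R^d$, put
$$g_t(\theta)=1+Z_t'\theta\in[\tfrac34,\tfrac54],\qquad \ell(\theta)=\sum_t\big(\xi_t+\ln g_t(\theta)\big).$$
Let $P_\theta$ be the probability measure with density $\prod_tg_t(\theta)$, and let $E_\theta$ be its expectation. Finally, let
$$\rho(\theta)=1-\sum_k\theta_k^2,\qquad H=\sum_tEZ_tZ_t',\qquad A(H)=\int_0^1\det(I+\tau H)^{-1/2}\,d\tau .$$

LEMMA 1. *For every interval $J$ of length one,*
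$$\int_{\mathbb B}\rho(\theta)^d\,P_\theta\{\ell(\theta)\in J\}\,d\theta\le C\,A(H). \tag{6}$$

PROOF. The left side is $\nu(J)$, where $\nu$ is a finite measure with Fourier transform
$$\hat\nu(\tau)=\int_{\mathbb B}\rho^d\,\Phi\,d\theta,\qquad \Phi=\prod_t\varphi_t,\qquad \varphi_t(\theta)=E\big[e^{\mathrm i\tau\xi_t}g_t(\theta)^{1+\mathrm i\tau}\big].$$
The kernel $\int_{-1/10}^{1/10}(1-10|\tau|)e^{\mathrm i\tau z}d\tau$ is nonnegative, and it is bounded away from zero for $|z|\le1$. Hence $\nu(J)\le C\int_0^{1/10}|\hat\nu(\tau)|\,d\tau$, as in Esseen (1966). It suffices to prove
$$|\hat\nu(\tau)|\le C\det(I+\tau H)^{-1/2},\qquad0<\tau\le1/10. \tag{7}$$
Fix such a $\tau$. With the principal branch of the power, each $\varphi_t$ is holomorphic on $\{\theta\in\mathbb C^d:|\operatorname{Re}\theta|<4\}$. We shall move the integral into this domain.

*One period.* Drop the subscript $t$. For $\theta\in\mathbb B$ put $\omega=e^{\mathrm i\tau(\xi+\ln g)}$, so that $|\omega|=1$ and $\varphi=E[g\omega]$. Since $Eg=1$,
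$$\delta(\theta):=1-|\varphi|^2=E\big[g|\omega-\varphi|^2\big]=\min_{z\in\mathbb C}E\big[g|\omega-z|^2\big]. \tag{8}$$
Define the real vector field $j=\operatorname{Im}(\bar\varphi\,\nabla\varphi)$. For a real vector $v$ with $|v|\le2$, put $q=E(Z'v)^2$, and note that $(Z'v)^2\le1/4$. Since $EZ=0$, the derivatives in the direction $v$ are
$$\partial_v\varphi=(1+\mathrm i\tau)E[(Z'v)(\omega-\varphi)],\qquad \partial_v^2\varphi=\mathrm i\tau(1+\mathrm i\tau)E\big[(Z'v)^2e^{\mathrm i\tau\xi}g^{\mathrm i\tau-1}\big]. \tag{9}$$
The Cauchy–Schwarz inequality gives $|\partial_v\varphi|^2\le2q\delta\le\delta$. Also $|\bar\varphi\omega-1|=|\omega-\varphi|$, so
$$\operatorname{Re}\big((1+\mathrm i\tau)\bar\varphi\omega\big)\ge1-\sqrt2\,|\omega-\varphi|\ge\tfrac12-|\omega-\varphi|^2.$$
Consequently
$$\partial_v(j'v)=\operatorname{Im}(\bar\varphi\,\partial_v^2\varphi)=\tau E\Big[\frac{(Z'v)^2}{g}\operatorname{Re}\big((1+\mathrm i\tau)\bar\varphi\omega\big)\Big]\ge\tau\big(\tfrac25q-\delta\big). \tag{10}$$

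Now take $\theta,\theta_0\in\mathbb B$ and $v=\theta-\theta_0$. For $\theta_1$ on the segment joining them, $|\omega(\theta_1)-\omega(\theta)|\le\frac43\tau|Z'v|$. Using (8) at $\theta_1$ with $z=\varphi(\theta)$, we get $\delta(\theta_1)\le5\delta(\theta)+5\tau^2q$. Integration of (10) along the segment gives
$$\big(j(\theta)-j(\theta_0)\big)'v\ge\tfrac13\tau q-\tfrac12\delta(\theta). \tag{11}$$

Next let $0\le s\le1/15$. Between $\theta$ and $\theta+\mathrm isv$ we have $\operatorname{Re}g\ge3/4$. Thus $|g^{\mathrm i\tau-1}|\le\frac43e^{\pi/20}$, and $|\partial_v^2\varphi|\le2\tau q$ by (9). Taylor's formula gives
$$\varphi(\theta+\mathrm isv)=\varphi(\theta)+\mathrm is\,\partial_v\varphi(\theta)+R,\qquad|R|\le s^2\tau q.$$
The sum of the first two terms has modulus at most 2, and $|R|\le1$. Squaring and then using (11), we obtain
$$\begin{aligned}|\varphi(\theta+\mathrm isv)|^2&\le1-\delta(\theta)-2s\,j(\theta)'v+s^2\delta(\theta)+5s^2\tau q\\&\le1-2s\,j(\theta_0)'v-(1-s-s^2)\delta(\theta)-(\tfrac23-5s)s\tau q\\&\le\exp\{-2s\,j(\theta_0)'v-\tfrac13s\tau q\}.\end{aligned} \tag{12}$$

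*All periods.* Consider the continuous map that sends $\theta\in\mathbb B$ to the point of $\mathbb B$ nearest to $\theta-\sum_tj_t(\theta)$. By Brouwer's theorem it has a fixed point $\theta_0$. This point satisfies
$$\sum_tj_t(\theta_0)'(\theta-\theta_0)\ge0\qquad\text{for all }\theta\in\mathbb B.$$
(This is the variational inequality of Hartman and Stampacchia (1966).) With this choice of $\theta_0$, the product of (12) over $t$ gives
$$|\Phi(\theta+\mathrm isv)|\le\exp\{-s\tau\,v'Hv/6\},\qquad v=\theta-\theta_0. \tag{13}$$

*The contour.* The maps $\Gamma_\lambda(\theta)=\theta+\mathrm i\lambda\rho(\theta)(\theta-\theta_0)$, $0\le\lambda\le1/15$, fix the boundary of $\mathbb B$ and stay in the domain of $\Phi$. The form $\rho(z)^d\Phi(z)\,dz_1\wedge\dots\wedge dz_d$ is holomorphic of top degree, hence closed. By Stokes's theorem, with $\Gamma=\Gamma_{1/15}$,
$$\hat\nu(\tau)=\int_{\mathbb B}\rho(\Gamma(\theta))^d\,\Phi(\Gamma(\theta))\,\det D\Gamma(\theta)\,d\theta.$$
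Here $|\rho(\Gamma(\theta))|\le2\rho(\theta)$ and $|\det D\Gamma|\le C$. Apply (13) with $s=\rho(\theta)/15$. Since $\rho^de^{-\rho u/90}\le C(1+u)^{-d}$ for $0\le\rho\le1$ and $u\ge0$, we find
$$|\hat\nu(\tau)|\le C\int_{|v|\le2}\frac{dv}{(1+\tau v'Hv)^d}\le C\int_{\mathbb R^d}\frac{dv}{(1+v'(I+\tau H)v)^d}.$$
A linear change of variable gives (7). ∎

The bound (6) does not involve the $\xi_t$, which will carry the heavy tails of the market. We next pass from an average over $\theta$ to a maximum. The device of combining a mixture change of measure with a local volume estimate is familiar; compare Cover (1991) and Siegmund and Yakir (2000).

LEMMA 2. *For every real $x$,*
$$E\Big[e^{-\sum\xi_t};\ \max_{|\theta|\le1/4}\ell(\theta)\ge x\Big]\le Ce^{-x}\det(I+H)^{1/2}A(H). \tag{14}$$

PROOF. Put $\hat H=\sum_tZ_tZ_t'$ and $D=\det(I+\hat H)$. The Hessian of $\ell$ is at least $-2\hat H$ on $\mathbb B$. Suppose that $\ell(\theta_1)\ge x$ and $|\theta_1|\le1/4$. On the half ellipsoid
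$$\{v:\ v'(I+\hat H)v\le1/16,\ \nabla\ell(\theta_1)'v\ge0\}$$
we then have $|\theta_1+v|\le1/2$ and $\ell(\theta_1+v)\ge x-1$. This set has volume at least $D^{-1/2}/C$. So the indicator of the event in (14) is at most
$$CD^{1/2}\int_{\mathbb B}\rho^d\,1\{\ell(\theta)\ge x-1\}\,d\theta.$$
Now $e^{-\sum\xi_t}=e^{-\ell(\theta)}\prod_tg_t(\theta)$. Cutting $[x-1,\infty)$ into unit intervals, we bound the left side of (14) by
$$Ce^{-x}\sup_J\int_{\mathbb B}\rho^d\,E_\theta[D^{1/2};\ \ell(\theta)\in J]\,d\theta,$$
where $J$ ranges over intervals of length one. By Lemma 1 and the Cauchy–Schwarz inequality, it remains to show that
$$\int_{\mathbb B}\rho^d\,E_\theta[D;\ \ell(\theta)\in J]\,d\theta\le C\det(I+H)\,A(H). \tag{15}$$

Expansion in principal minors gives $D=\sum_TG_T$. Here $T$ ranges over sets of at most $d$ periods, $G_T=\det(Z_s'Z_t)_{s,t\in T}\ge0$, and $G_\emptyset=1$.

Fix $T$ and condition on the pairs with $t\in T$. For every $\theta$, these periods contribute a factor of at most $(5/4)^d$ to the density of $P_\theta$. Their contribution to $\ell(\theta)$ lies within $d$ of $\sum_{t\in T}\xi_t$. The contribution of the other periods must therefore fall in an interval of length $2d+1$ that does not depend on $\theta$.

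Apply Lemma 1 to those other periods. Their matrix $H_1$ satisfies $H\preceq H_1+(d/16)I$, so $A(H_1)\le CA(H)$. Thus the term $G_T$ contributes at most $CA(H)\,EG_T$ to (15), and the total is at most $CA(H)\,ED$.

Finally, if $M$ is positive definite and $\Sigma=EZZ'$, then
$$E\det(M+ZZ')=(1+\operatorname{tr}M^{-1}\Sigma)\det M\le\det(M+\Sigma).$$
Applying this to one period at a time gives $ED\le\det(I+H)$, which proves (15). ∎

**3. The competition with hindsight.** For $x\ge1$ define
$$\Psi(x)=x^{d/2-1}\int_0^x\frac{\ln^d(2+z)}{(1+z)^{d/2}}\,dz. \tag{16}$$
We have $\Psi(x)\ge1/C$ for every $d\ge1$, and $\Psi(x)\le Cx^{d/2-1}$ when $d\ge3$.

We begin with markets whose stocks are close to one another, and with portfolios that keep away from the boundary.

LEMMA 3. *Let $x\ge1$ and $\kappa>0$. Let $Y_1,\dots,Y_n$ be independent nonnegative vectors in $\mathbb R^m$ such that $EY_{ti}=1$ for all $t,i$, and*
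$$\sum_tE\big(\sqrt{Y_{ti}}-\sqrt{Y_{tk}}\big)^2\le\kappa x\qquad\text{for all }i,k.$$
*Let $\Delta_x=\{w\in\Delta:\min_iw_i\ge1/(2mx)\}$. Then for every real $z$,*
$$P\Big\{\max_{w\in\Delta_x}\sum_t\ln w'Y_t\ge z\Big\}\le Ce^{-z}\Psi(x),$$
*where $C$ depends only on $m$ and $\kappa$.*

PROOF. By symmetry, at the cost of a factor $m$, we may restrict attention to $w_m\ge1/m$. Let $\eta=1/(16m^2)$. Divide this region into the boxes
$$u_i\le w_i<(1+\eta)u_i,\qquad u_i=(1+\eta)^{-k_i},\qquad i=1,\dots,d,$$
where the $k_i$ are nonnegative integers. For a nonempty box we have $u_i\ge1/(4mx)$ and $u_m:=1-\sum_{i\le d}u_i\ge1/m$.

Fix a nonempty box and write $w_i=u_i(1+\theta_i/(4m))$ for $i\le d$. The box lies in $|\theta|\le1/4$. If $u'Y_t=0$ then $Y_t=0$ and every portfolio is ruined, so such outcomes can be ignored. Otherwise
$$w'Y_t=(u'Y_t)(1+Z_t'\theta),\qquad Z_{ti}=\frac{u_i(Y_{ti}-Y_{tm})}{4m\,u'Y_t}.$$
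Since $\sum_{i\le d}u_i(Y_{ti}+Y_{tm})\le m\,u'Y_t$, we have $|Z_t|\le1/4$.

Let $Q$ be the probability measure with density $\prod_tu'Y_t$ with respect to $P$, and let $\xi_t=\ln u'Y_t$. Under $Q$ the pairs $(Z_t,\xi_t)$ are independent and $E_QZ_t=0$. Moreover $e^{-\sum\xi_t}dQ=dP$ on the outcomes retained. Lemma 2, applied under $Q$, shows that the level $z$ is reached in the box with $P$-probability at most
$$Ce^{-z}\int_0^1\Big(\frac{\det(I+H)}{\det(I+\tau H)}\Big)^{1/2}d\tau,\qquad H=\sum_tE_QZ_tZ_t'. \tag{17}$$

To bound $H$, use
$$(Y_{ti}-Y_{tm})^2\le2(Y_{ti}+Y_{tm})\big(\sqrt{Y_{ti}}-\sqrt{Y_{tm}}\big)^2,\qquad u_i(Y_{ti}+Y_{tm})\le m\,u'Y_t.$$
These give $\sum_tE_QZ_{ti}^2\le\kappa xu_i/(8m)$. By the Cauchy–Schwarz inequality, $H\preceq\kappa x\operatorname{diag}(u_1,\dots,u_d)$.

For $\tau\le1$, the function $(1+\lambda)/(1+\tau\lambda)$ is nondecreasing in $\lambda\ge0$ and is at most $\min(1+\lambda,1/\tau)$. Ordered eigenvalues are monotone in the matrix, and $xu_i\ge1/(4m)$. Hence
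$$\frac{\det(I+H)}{\det(I+\tau H)}\le C\prod_{i=1}^d\min(xu_i,1/\tau).$$
The sum over boxes is now bounded by a product of $d$ identical sums, each satisfying
$$\sum_{k\ge0}\min\big(x(1+\eta)^{-k},1/\tau\big)^{1/2}\le C\Big(\frac{x}{1+\tau x}\Big)^{1/2}\ln(2+\tau x).$$
Indeed, at most $C\ln(2+\tau x)$ terms equal $\tau^{-1/2}$, and the rest form a geometric series. Raising this bound to the power $d$ and integrating over $0<\tau\le1$ gives $C\Psi(x)$. ∎

THEOREM 1. *Let $m\ge2$, and let $X_1,\dots,X_n$ be independent nonnegative return vectors satisfying (2). Then*
$$P\{L\ge x\}\le C\,\Psi(x)\,e^{-x},\qquad x\ge1. \tag{18}$$
*In particular, if $m\ge4$ there is a constant $C_m$, depending only on $m$, such that $P\{2L\ge y\}\le C_mP\{\chi^2_{m-1}\ge y\}$ for all $y$.*

PROOF. We shall confine the best portfolio to a bounded number of simplices to which Lemma 3 applies. Localization in Hellinger distance is a standard method; for mixtures of arbitrary densities see Compton et al. (2026).

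*Normalization.* Write $a=b^*$ and set
$$Y_{ti}=\frac{X_{ti}}{a'X_t}+\Big(1-E\frac{X_{ti}}{a'X_t}\Big).$$
By (2), the added vector is nonnegative and orthogonal to $a$. Thus $EY_{ti}=1$ and $a'Y_t=1$. The concave function $\Lambda(b)=\sum_t\ln b'Y_t$ has $\Lambda(a)=0$ and $\max_\Delta\Lambda\ge L$. It is enough to bound $P\{\max_\Delta\Lambda\ge x\}$.

Let $\psi(z)=z^2/(1+|z|)$. On the $d$-dimensional space $\{v:\sum v_i=0\}$ define
$$N(v)=\sum_tE\,\psi(v'Y_t).$$
This function is finite, even and convex, and $N(\lambda v)\le\lambda^2N(v)$ for $\lambda\ge1$. For $z\ge-1$ we have the elementary inequalities
$$\tfrac14\psi(z)\le(\sqrt{1+z}-1)^2\le2\psi(z),\qquad\frac1{1+z/2}\le1-\frac z2+\psi(z). \tag{19}$$
For $b\in\Delta$ write $\tilde b=(a+b)/2$. Apply (19) to $z=(b-a)'Y_t$. This variable has mean zero, so $E\sqrt{1+z}=1-\frac12E(\sqrt{1+z}-1)^2$. By independence,
$$Ee^{\Lambda(b)/2}\le e^{-N(b-a)/8},\qquad Ee^{-\Lambda(\tilde b)}\le e^{N(b-a)}. \tag{20}$$

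*A polytope around $a$.* The set
$$B=\Big\{v:\ N(v)\le256x,\ \sum|v_i|\le5\Big\}$$
is the unit ball of a norm $\|\cdot\|$. By Auerbach's lemma there is a parallelotope $\Pi$ with $B\subset\Pi\subset dB$. Let $K=\Delta\cap(a+\Pi)$. This polytope has at most $m+2d$ facets, so its vertices $v_1,\dots,v_r$ number $r\le C$. Each satisfies $N(v_k-a)\le256d^2x$.

Let $G$ be the event that $\Lambda(\tilde v_k)\ge-512d^2x$ for every $k$. By (20) and Markov's inequality, $P(G^c)\le re^{-x}$. On $G$, concavity gives
$$\Lambda(\tilde b)\ge-512d^2x\qquad\text{for all }b\in K. \tag{21}$$

*A maximizer outside $K$.* Let $\epsilon=1/(256d^2)$. Let $\mathcal N$ be the set of convex combinations of the $v_k$ whose weights are multiples of $\epsilon/r$. It has at most $C$ points.

Suppose that $G$ occurs and that $\Lambda$ has a maximizer outside $K$. The segment from $a$ to that maximizer contains a point $b_1\in K$ with $b_1-a$ on the boundary of $\Pi$. Then $\|b_1-a\|\ge1$, and $\Lambda(\tilde b_1)\ge0$ by concavity.

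Write $b_1$ as a convex combination of the $v_k$. Multiply the weights by $1-\epsilon$, round them up to multiples of $\epsilon/r$, and add to the first weight whatever is needed to make the sum one. This produces a point
$$b_2=(1-\epsilon)b_1+\epsilon b_3\in\mathcal N,\qquad\text{with }b_3\in K.$$
It satisfies $\|b_2-a\|\ge1-\epsilon-\epsilon d\ge1/2$. By concavity and (21), it also satisfies $\Lambda(\tilde b_2)\ge-2x$.

On the other hand, fix any $b\in\mathcal N$ with $\|b-a\|\ge1/2$. The vector $4(\tilde b-a)$ is not interior to $B$, although the absolute values of its coordinates sum to at most 4. Hence $N(4(\tilde b-a))\ge256x$, and $N(\tilde b-a)\ge16x$. By (20),
$$P\{\Lambda(\tilde b)\ge-2x\}\le e^{x}e^{-2x}=e^{-x}.$$
The case under consideration therefore has probability at most $Ce^{-x}$.

*A maximizer in $K$.* Every point of $K$ lies between $a$ and a point of some facet. By Carathéodory's theorem, $K$ is covered by the $r^d$ sets $\operatorname{conv}(v_{k_1},\dots,v_{k_d},a)$. Fix one of them, and regard its $m$ generating portfolios as the stocks of a new market, with returns
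$$(v_{k_1}'Y_t,\ \dots,\ v_{k_d}'Y_t,\ 1).$$
By (19), this market satisfies the hypotheses of Lemma 3 with $\kappa=2048d^2$.

Suppose that $G$ occurs and that some portfolio $w$ of the new market has log capital at least $x$. Let $\bar w=(\frac1{2d},\dots,\frac1{2d},\frac12)$. It represents the midpoint of $a$ and a point of $K$, so (21) applies to it. The portfolio $(1-1/x)w+\bar w/x$ lies in $\Delta_x$, and by concavity its log capital is at least $x-1-512d^2$. By Lemma 3 this has probability at most $Ce^{-x}\Psi(x)$.

Adding the cases, and recalling that $\Psi\ge1/C$, proves (18). If $d\ge3$, then $\Psi(x)\le Cx^{d/2-1}$, while
$$P\{\chi_d^2\ge2x\}=\frac1{\Gamma(d/2)}\int_x^\infty z^{d/2-1}e^{-z}\,dz\ge\frac{x^{d/2-1}e^{-x}}{\Gamma(d/2)}. \tag{22}$$
This proves (5) for $y\ge2$. Enlarging $C_m$ covers $y<2$. ∎

In the following corollaries, $m\ge4$ and the hypotheses of Theorem 1 are in force. The first is the counterpart of (3). It grants the opponent a fair gamble, as in the game of Bell and Cover, in addition to hindsight.

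COROLLARY 1. *If $W\ge0$ is independent of the market and $EW\le1$, then*
$$P\{WS^\circ\ge cS^*\}\le C(\ln c)^{(m-3)/2}/c,\qquad c\ge e.$$

PROOF. Put $k=(m-3)/2$. Theorem 1 gives $P\{e^L\ge z\}\le C(1+\ln^+z)^k/z$ for all $z>0$. Condition on $W>0$ and take $z=c/W$. Then use $1+\ln^+(c/W)\le(1+\ln c)(1+\ln^+(1/W))$ and $W(1+\ln^+(1/W))^k\le W+C$. ∎

COROLLARY 2. *There is a constant $\sigma_m$, depending only on $m$, such that $2L$ is stochastically smaller than $\chi^2_{m-1}+\sigma_m$. In particular,*
$$E(S^\circ/S^*)^s\le C(1-s)^{-(m-1)/2},\qquad0\le s<1.$$

PROOF. The function $T(y)=P\{\chi^2_{m-1}\ge y\}$ is log concave, and $T(0)=1$. Hence $T(y+\sigma)\le T(y)T(\sigma)$ for $y,\sigma\ge0$. Choose $\sigma_m$ so that $C_mT(\sigma_m)\le1$. Then $P\{2L\ge y+\sigma_m\}\le T(y)$ for all $y$. The last assertion follows from $Ee^{s\chi_{m-1}^2/2}=(1-s)^{-(m-1)/2}$. ∎

COROLLARY 3. *Let $y_\alpha$ be the upper $\alpha$ point of $\chi^2_{m-1}$. For every $n$ and every $0<\alpha<1$, the convex set*
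$$\{b\in\Delta:\ 2\ln(S^\circ/S(b))<y_\alpha+\sigma_m\} \tag{23}$$
*contains $b^*$ with probability at least $1-\alpha$.*

PROOF. Take $y=y_\alpha$ in the preceding proof. ∎

REMARK 1. Let the data be drawn independently from $p=\sum b_i^*p_i$, where $p_1,\dots,p_m$ are arbitrary known densities. Then $E(p_i/p)\le1$, so (2) holds. Thus, for $m\ge4$, adding a single constant to Wilks's critical value makes the likelihood ratio test of $b^*$ valid at all levels and all sample sizes. The weights may lie on the boundary, and they need not be identifiable.

REMARK 2. Let $W_1,\dots,W_n$ be independent nonnegative vectors in $\mathbb R^d$, $d\ge3$, with $EW_{ti}\le1$. Their coordinates may be dependent in any way. Adjoin cash as a further stock. Holding cash satisfies (2), so for $c\ge e$,
$$P\Big\{\max_{\lambda\ge0,\ \sum\lambda_i\le1}\ \prod_t\Big(1+\sum_i\lambda_i(W_{ti}-1)\Big)\ge c\Big\}\le\frac{C(\ln c)^{d/2-1}}{c}.$$
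This is a multivariate counterpart of (4). It gives a test for a vector of nonnegative means that requires no higher moments.

**4. Example: The horse race.** Let $X_t$ equal the $i$th unit vector with probability $p_i>0$. Then $b^*=p$ satisfies (2). If horse $i$ wins $n_i$ of the $n$ races,
$$L=\sum_in_i\ln\frac{n_i}{np_i}. \tag{24}$$
These markets supply all the lower bounds we need. Let $V_m(c)$ be the supremum of $P\{S^\circ\ge cS^*\}$ over all horizons and all independent $m$-stock markets satisfying (2).

THEOREM 2. *For $c\ge e^e$,*
$$\begin{aligned}1&\le cV_2(c)\le2,\\ C^{-1}(\ln\ln c)^{1/2}&\le cV_3(c)\le C(\ln\ln c)^3,\\ C^{-1}(\ln c)^{(m-3)/2}&\le cV_m(c)\le C(\ln c)^{(m-3)/2},\qquad m\ge4.\end{aligned}$$
*The lower bounds hold already for identically distributed horse races. Consequently (5) holds with a finite constant if and only if $m\ge4$.*

PROOF. Put $x=\ln c$. The upper bounds for $m\ge3$ follow from (16) and (18). The upper bound for $m=2$ is due to Ming et al.: apply (4) to each of the two segments into which $b^*$ divides $\Delta$.

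For the lower bound with $m=2$, take a single race with $p_1=1/c$. For $m\ge4$, fix $p$ and let $n\to\infty$. Wilks's theorem for the multinomial gives $V_m(c)\ge P\{\chi_{m-1}^2\ge2x\}$, and (22) applies.

For $m=3$, take one long shot and two equal favorites: $p_1=x/n$ and $p_2=p_3$. Then (24) becomes
$$L=\Big[n_1\ln\frac{n_1}{x}+(n-n_1)\ln\frac{n-n_1}{n-x}\Big]+\sum_{i=2,3}n_i\ln\frac{2n_i}{n-n_1}.$$
Let $n\to\infty$ with $x$ fixed. The count $n_1$ tends in law to a Poisson variable with mean $x$. Given $n_1=k\ge1$, the bracket tends to $x-y_k$, where $y_k=k\ln(ex/k)$, and the last sum tends in law to $\chi_1^2/2$. Hence
$$V_3(c)\ge\sum_{1\le k\le x}\frac{e^{-x}x^k}{k!}\,P\{\chi_1^2\ge2y_k\}.$$
In this range $1\le y_k\le k\ln(ex)$. Stirling's inequality gives $x^k/k!\ge e^{y_k}/(e\sqrt k)$. The normal tail gives $P\{\chi_1^2\ge2y\}\ge e^{-y}/(C\sqrt y)$ for $y\ge1$. Therefore
$$V_3(c)\ge\frac{e^{-x}}{C\sqrt{\ln(ex)}}\sum_{1\le k\le x}\frac1k\ge\frac{\sqrt{\ln x}}{C}\,e^{-x}.$$

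Finally, $P\{\chi_1^2\ge2\ln c\}=o(1/c)$ as $c\to\infty$, and $P\{\chi_2^2\ge2\ln c\}=1/c$. So (5) fails for $m=2$ and for $m=3$. ∎

**5. Conclusions.** The short run protection that Bell and Cover found for $b^*$ extends to an opponent who chooses a constant rebalanced portfolio after the fact. For independent periods with a common log optimal portfolio, and for $m\ge4$, hindsight multiplies the worst-case probability $1/c$ by a factor of exact order $(\ln c)^{(m-3)/2}$. Long horizons and heavy-tailed returns cannot increase this order. We do not claim that $b^*$ is the best defense against such an opponent.

The same inequality says that, in these models, the chi-square tail is an upper bound at every sample size, up to a constant, as soon as there are three degrees of freedom. With one or two degrees of freedom it is not.

Two questions remain open. The proof gives no useful numerical value for $C_m$, and one is needed before (23) can be used in practice. For three stocks, $cV_3(c)$ has been placed only between two powers of $\ln\ln c$.
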